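\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remarkTheo}{Remark}
\newenvironment{remark}{\begin{remarkTheo}}{\hfill$\square$\end{remarkTheo}}

\title{\LARGE \bf Exact Observability of Viscous Greenshields Traffic\\ from Two Probe Vehicles: a Sharp Density Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study what the trajectories of Probe Vehicles (PVs) reveal about the traffic on an infinite road. The model is the viscous Lighthill--Whitham--Richards equation with the Greenshields speed, and the measurements are noise-free. We prove that the positions of two PVs, recorded during an arbitrarily short time, determine the density on the whole road and at all times. The assumptions are that the initial density is bounded away from zero, and that the density eventually met by the PVs is less than twice the mean density far upstream. The factor two is optimal: every viscous shock that avoids vacuum and jam and has density ratio at least two shares some pair of trajectories with a continuum of other solutions. A single PV can fail on the infinite road, but it always suffices on a ring road.
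\end{abstract}

\section{Introduction}

Traffic control needs an estimate of the density of cars, and a growing part of the available data comes from Probe Vehicles (PVs) \cite{seo}. A PV sees the road at one point only. Before designing an estimator, one should therefore know which traffic states a few PVs can tell apart.

For the inviscid model, Delle Monache et al.\ \cite{dellemonache} reconstruct the density between two PVs after a finite waiting time. For the viscous model, Barreau, Selivanov and Johansson \cite{bsj} propose an observer on the moving interval between two PVs, and show its exponential convergence under matrix inequalities. Both results concern the road between the PVs, once the initial state has been forgotten.

Other methods fit a whole solution to the data, by learning \cite{pinn,baloul} or by Bayesian inversion \cite{dashti}. The guarantees in \cite{baloul,dashti} are a many-vehicle limit and the stability of the posterior. They do not say whether two different states can produce the same data. Rank tests for observability have been applied to discretized models \cite{contreras}.

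For the linear heat equation on a bounded domain, observation along a prescribed moving point is a classical topic \cite{khapalov}. On the whole line, Nadirashvili and Varkentina \cite{nv} prove that a bounded solution vanishing on a bounded graph $t=g(x)$, $x>0$, is zero. These results do not apply to PVs, whose paths are chosen by the unknown solution and have bounded speed on an unbounded road.

We ask whether, in the model of \cite{bsj}, \emph{two trajectories determine the entire traffic}, including the past and the road outside the two PVs. To our knowledge, this question has not been considered. Let $\rho_-$ be the mean density far upstream and $\rho_\infty$ the density eventually met by the PVs. The contributions are:
\begin{enumerate}
\item if the initial density is bounded away from zero and $\rho_\infty<2\rho_-$, any two PVs determine the state from exact data on any time interval, with no smallness or regularity assumption;
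\item the factor $2$ cannot be increased, and the inequality must be strict, as shown by invisible perturbations of viscous shocks;
\item at any density ratio, two PVs detect every perturbation of a state bounded away from zero that vanishes far upstream, and one PV determines every state of a ring road.
\end{enumerate}
These are uniqueness results. They give continuity of the reconstruction, but no rate with respect to noise.

Section~II recalls the model. Section~III states the problem and collects the tools. Section~IV proves the observability theorem, and Section~V shows that it is sharp. Three technical proofs are in the appendices.

\textbf{Notation:} Subscripts $t,x,y,\dots$ denote partial derivatives, and a dot is a total time derivative. Infima and suprema are essential ones. The heat kernel is $G_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$, and a function is \emph{caloric} if it solves $f_t=f_{xx}$. The constant $C$ may change from line to line.

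\section{Traffic Flow Model}

As in \cite{bsj}, the normalized density $\rho\in[0,1]$ and the position $x_i$ of a PV satisfy
\begin{equation}\label{eq:phys}
\left\{\begin{array}{l}
\rho_t+v_f(1-2\rho)\rho_x=\gamma\rho_{xx},\qquad t>0,\ x\in\R,\\
\dot x_i(t)=v_f\big(1-\rho(t,x_i(t))\big),
\end{array}\right.
\end{equation}
with a known free flow speed $v_f>0$ and a known viscosity $\gamma>0$. We take $v_f^2t/\gamma$ and $v_f(x-v_ft)/\gamma$ as new time and space variables. The density is not rescaled, and \eqref{eq:phys} becomes
\begin{equation}\label{eq:model}
\rho_t=\rho_{xx}+2\rho\rho_x,\qquad \dot x_i(t)=-\rho(t,x_i(t)).
\end{equation}
These variables are used from now on. The Cole--Hopf transformation solves \eqref{eq:model} explicitly.

\begin{proposition}[\cite{hopf,cole}]
For a measurable $\rho^0:\R\to[0,1]$, the bounded solution with initial condition $\rho^0$ is
\begin{equation}\label{eq:CH}
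\rho=\frac{w_x}{w},\quad w(t,\cdot)=G_t*w^0,\quad w^0(x)=c\,e^{\int_0^x\rho^0},
\end{equation}
where $c>0$ is arbitrary.
\end{proposition}

We call such a solution a \emph{state}. By \eqref{eq:CH}, $w$ is positive, continuous for $t\ge0$ and real analytic for $t>0$. Since $w_x=G_t*(\rho^0w^0)$, we have
\[
\rho_{\min}:=\inf\rho^0\le\rho\le\sup\rho^0=:\rho_{\max}.
\]
A \emph{trajectory} of $\rho$ is a solution of the second equation of \eqref{eq:model} for $t>0$, extended to $t=0$ by continuity. Along a trajectory,
\begin{equation}\label{eq:noflux}
w_x+\dot x_i\,w=0.
\end{equation}

\section{Problem Statement and Preliminaries}

\subsection{Observability problem}

Two states $\rho$ and $\tilde\rho$ are \emph{indistinguishable} by $x_1,\dots,x_N$ if these curves are trajectories of both on some open time interval. The state $\rho$ is \emph{observable} from these PVs if it is indistinguishable only from itself. The speed of a PV gives the local density, so positions carry the same information as the measurements of \cite{bsj}.

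The answer depends on two densities,
\[
\rho_-=\liminf_{R\to\infty}\frac1R\int_{-R}^0\rho^0,\qquad
\rho_\infty=\limsup_{t\to\infty}\rho(t,x_1(t)).
\]
We also write $\rho_+=\lim_{R\to\infty}\frac1R\int_0^R\rho^0$ when this limit exists. Quantities attached to $\tilde\rho$ carry a tilde.

\subsection{Preliminaries}

\begin{lemma}\label{lem:analytic}
A trajectory common to two states on an open interval is common to them for all $t\ge0$. Two states that agree at one time $t_0>0$ are equal.
\end{lemma}

\begin{proof}
Trajectories solve an analytic equation with a bounded right-hand side, so they are analytic on $(0,\infty)$. If $\rho(t_0,\cdot)=\tilde\rho(t_0,\cdot)$, then for some $\lambda>0$ the caloric function $w-\lambda\tilde w$ vanishes at $t_0$ with all its derivatives. It is analytic, hence zero.
\end{proof}

\begin{lemma}\label{lem:gap}
If $\rho_{\min}>0$, then $W(t,x)=\int_{-\infty}^xw$ is constant along trajectories, and $\rho_{\min}W\le w\le\rho_{\max}W$. Two trajectories $x_1<x_2$ satisfy
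\[
x_2(t)-x_1(t)\le d_M:=\frac{\rho_{\max}}{\rho_{\min}}\big(x_2(0)-x_1(0)\big).
\]
\end{lemma}

\begin{proof}
We have $W_t=w_x$, so the first claim is \eqref{eq:noflux}. The second follows by integrating $\rho_{\min}w\le w_x\le\rho_{\max}w$. The constant $\log W(t,x_2)-\log W(t,x_1)$ therefore lies between $\rho_{\min}(x_2-x_1)$ and $\rho_{\max}(x_2-x_1)$ at all times.
\end{proof}

The existence of $d_M$ is stated in \cite[Lemma~2]{bsj}. The constancy of $W$ is the known quantile property of the flow with velocity $-w_x/w$; see, e.g., \cite[Lemma~6.3]{cont}.

\begin{lemma}\label{lem:limit}
If $\rho_{\min}>0$ and $\rho_+$ exists, then $\rho_\infty=\rho_+$.
\end{lemma}

The proof is in Appendix~\ref{app:limit}. The next lemma uses an exponentially weighted energy on a moving interval, as in \cite{bsj}.

\begin{lemma}\label{lem:energy}
Let $Z$ be caloric and vanish on two smooth curves $y_1(t)<y_2(t)$. For $\sigma\in\R$, set $v=e^{-\sigma x-\sigma^2t}Z$ and $E_j(t)=\int_{y_1}^{y_2}(\partial_x^jv)^2dx$. Then $E_1^2\le E_0E_2$ and
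\begin{equation}\label{eq:energy}
\begin{aligned}
\dot E_0&=-2E_1,\\
\dot E_1&=-2E_2-\Big[(2\sigma+\dot y_i)\,v_x^2(t,y_i)\Big]_{i=1}^{i=2}.
\end{aligned}
\end{equation}
The same holds for $y_1=-\infty$, without the term $i=1$, if $v$ and its derivatives decay exponentially there, locally uniformly in $t$.
\end{lemma}

\begin{proof}
We have $v_t=v_{xx}+2\sigma v_x$, and $v_t=-\dot y_iv_x$ on the curves. The three relations follow by integration by parts.
\end{proof}

\begin{lemma}[Landau, {\cite[Ch.~II, Th.~5b]{widder}}]\label{lem:landau}
Let $f\ge0$ and $k_0\in\R$. If $\int_{-\infty}^0f(x)e^{-kx}dx$ converges for $k<k_0$ and diverges for $k>k_0$, then this function of $k$ has no holomorphic extension to a neighborhood of $k_0$.
\end{lemma}

The last tool is a Carleman inequality with a boundary term. Quadratic weights are standard in unique continuation for the heat equation; see, e.g., \cite{ekpv}.

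\begin{lemma}\label{lem:carleman}
Let $\kappa>0$, $m\ge\beta>0$, $\nu,T\in\R$, and
\[
\begin{aligned}
\mathcal L&=\partial_t-\partial_{yy}-m\partial_y-\nu,\\
\varphi&=\frac\kappa2\Big(y^2-\frac{\beta^2}4(t-T)^2\Big).
\end{aligned}
\]
Let $X(t)$ be smooth. Let $f$ be smooth with compact support in $\{y\le X(t)\}$, and vanish for $y=X(t)$. If $m+\dot X\ge\beta$ and $4\kappa|y|\le\beta$ on the support of $f$, then
\[
\frac\beta2\int\big(e^{2\varphi}f_y^2\big)(t,X(t))\,dt\le\iint_{y<X(t)}e^{2\varphi}(\mathcal Lf)^2.
\]
\end{lemma}

The proof is in Appendix~\ref{app:carleman}.

\section{Observability Conditions}

\subsection{Observability from two PVs}

We can now state the main result.

\begin{theo}\label{theo:main}
Let $\rho$ be a state with $\rho_{\min}>0$, and let $\tilde\rho$ be any state indistinguishable from $\rho$ by two trajectories $x_1<x_2$. Then $\tilde\rho_-=\rho_-$. Moreover, $\tilde\rho=\rho$ in each of the following cases:
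\begin{enumerate}
\item[(i)] $\rho_\infty<2\rho_-$;
\item[(ii)] $|\tilde\rho^0(x)-\rho^0(x)|\le Ce^{\theta x}$ for $x\le0$, with $\theta>0$ and $\rho_\infty<2(\rho_-+\theta)$.
\end{enumerate}
\end{theo}

\begin{remark}
In the variables of \eqref{eq:phys}, condition (i) reads $v_f(1-\rho_\infty)>v_f(1-2\rho_-)$. It says that the PV is eventually faster than the kinematic waves of the upstream traffic. It involves neither $\gamma$ nor the distance between the PVs, and it puts no restriction on $\tilde\rho$.
\end{remark}

\begin{proof}
By Lemma~\ref{lem:analytic}, the two trajectories are common for all $t\ge0$. After a translation, $x_1(0)=0$, so that $-t\le x_1(t)\le0$. By \eqref{eq:noflux}, the integrals of $w$ and $\tilde w$ over $(x_1,x_2)$ are constant in time. We choose the constants in \eqref{eq:CH} so that both equal $1$, and we set
\[
Z(t,x)=\int_{x_1(t)}^x(w-\tilde w)(t,\xi)\,d\xi,\quad h(t)=Z_x(t,x_1(t)).
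\]
Again by \eqref{eq:noflux}, $Z$ is caloric. It vanishes on both trajectories. It grows at most exponentially in $x$, so $Z(t,\cdot)=G_t*Z(0,\cdot)$. We measure the decay of $h$ by
\[
q(\sigma)=\inf\Big\{p\in\R:\int_0^\infty h^2e^{-2\sigma x_1(t)-2pt}dt<\infty\Big\}.
\]
The plan is to show that $q$ is small, then that $q\equiv-\infty$, and finally that $Z=0$.

\emph{Step 1: decay between the PVs.} Apply Lemma~\ref{lem:energy} on $(x_1,x_2)$. Wirtinger's inequality and Lemma~\ref{lem:gap} give $E_1\ge\mu E_0$ with $\mu=\pi^2/d_M^2$. Hence $\frac d{dt}(e^{\mu t}E_0)\le-e^{\mu t}E_1$, and $e^{\mu t}E_1$ is integrable on $(1,\infty)$.

Since $v_x$ vanishes somewhere between the PVs, $\max v_x^2\le2\sqrt{E_1E_2}$. Then \eqref{eq:energy} gives $\dot E_1\le-E_2+CE_1$, that is,
\[
\frac d{dt}\big(e^{\mu t}E_1\big)+e^{\mu t}E_2\le(C+\mu)e^{\mu t}E_1.
\]
So $e^{\mu t}E_2$ is integrable on $(1,\infty)$, and so is $e^{\mu t}v_x^2(t,x_1(t))$. This yields
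\begin{equation}\label{eq:qsmall}
q(\sigma)\le\sigma^2-\mu/2\qquad\forall\sigma\in\R.
\end{equation}
Moreover, $0\le-x_1(t)\le(\rho_\infty+o(1))t$ implies
\begin{equation}\label{eq:qlip}
q(\sigma)\le q(\sigma+s)\le q(\sigma)+\rho_\infty s\qquad\forall s\ge0.
\end{equation}
Thus $q$ is either identically $-\infty$, or finite and $1$-Lipschitz.

\emph{Step 2: decay far upstream.} For $\re k<0$, let
\[
F(t,k)=\int_{-\infty}^{x_1(t)}Z(t,x)e^{-kx-k^2t}dx.
\]
For $x\le x_1(t)$, \eqref{eq:CH} gives $|Z_x|+|Z_{xx}|\le Ce^t$ and $|Z|\le Ce^t|x|$. Integrating by parts, we obtain
\begin{equation}\label{eq:forward}
F(t,k)=F(0,k)+\int_0^th(s)e^{-kx_1(s)-k^2s}ds.
\end{equation}
This is the global relation of \cite{fokas}. For real $k<-1$, we have $F(t,k)\to0$ as $t\to\infty$, and therefore
\begin{equation}\label{eq:backward}
F(t,k)=-\int_t^\infty h(s)e^{-kx_1(s)-k^2s}ds.
\end{equation}
By the Cauchy--Schwarz inequality, the right-hand side is holomorphic on
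\[
U=\{k\in\mathbb C:\re k^2>q(\re k)\}.
\]
By \eqref{eq:qsmall}, this open set contains a strip around the whole real axis. Its vertical sections are intervals centered on that axis.

Let $L(k)=\int_{-\infty}^0w^0e^{-kx}dx$, and define $\tilde L$ likewise. The integral $L(k)$ converges for $k<\rho_-$. It diverges for $k>\rho_-$, because the integrand has a Lipschitz logarithm and exceeds $1$ along a sequence tending to $-\infty$. By Lemma~\ref{lem:landau}, $L$ is singular at $\rho_-$, and likewise $\tilde L$ is singular at $\tilde\rho_-$. On the other hand,
\[
L(k)-\tilde L(k)=kF(0,k)
\]
extends holomorphically to $U$ by \eqref{eq:backward}. If $\rho_-\ne\tilde\rho_-$, this difference would be singular at the smaller of the two. Hence $\tilde\rho_-=\rho_->0$. Taking $k=0$ in the extended identity gives $L(0)=\tilde L(0)$, that is, $Z(0,-\infty)=0$.

We claim that, for some $k_*\in(\rho_\infty/2,1)$,
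\begin{equation}\label{eq:kstar}
|w^0(x)-\tilde w^0(x)|\le Ce^{k_*x}\qquad\forall x\le0.
\end{equation}
Note that $w^0$ and $\tilde w^0$ are $O(e^{kx})$ at $-\infty$ for every $k<\rho_-$. In case (i), any $k_*\in(\rho_\infty/2,\rho_-)$ works. In case (ii), we have $\tilde w^0=(\lambda+O(e^{\theta x}))w^0$ at $-\infty$ for some $\lambda>0$. Then $L-\tilde L-(1-\lambda)L$ is holomorphic for $\re k<\rho_-+\theta$. Since $L$ is singular at $\rho_-$ and $L-\tilde L$ is not, $\lambda=1$. So any $k_*\in(\rho_\infty/2,\min(1,\rho_-+\theta))$ works.

Consequently, $|Z(0,x)|\le C(e^{k_*x}+e^x)$ on $\R$. Convolving with $G_t$, we see that $Z$ and its derivatives are $O(e^{k_*x})$ at $-\infty$, locally uniformly in $t>0$. By analytic continuation, \eqref{eq:forward} holds for $\re k<k_*$, and \eqref{eq:backward} holds for $k\in U$ with $\re k<k_*$.

\emph{Step 3: $h$ controls the road behind $x_1$.} We show that, for $\sigma<k_*$ and $p>q(\sigma)$,
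\begin{equation}\label{eq:L2}
\int_{-\infty}^{x_1(t)}Z^2e^{-2\sigma x}dx\le Ce^{2pt}\qquad\forall t\ge0.
\end{equation}
The function $g(t)=|h(t)|e^{-\sigma x_1(t)-pt}$ belongs to $L^1\cap L^2(0,\infty)$. Let $k=\sigma+i\tau$ and $\omega=p-\re k^2=\tau^2+p-\sigma^2$. Consider $e^{-\sigma x-pt}Z(t,x)$, extended by zero for $x>x_1(t)$. Its Fourier transform at $\tau$ has modulus $e^{-\omega t}|F(t,k)|$.

If $\omega\le0$, then $k\in U$, and \eqref{eq:backward} gives
\[
e^{-\omega t}|F(t,k)|\le\int_t^\infty g(s)e^{\omega(s-t)}ds\le\|g\|_{L^1}.
\]
This case occurs for a bounded set of $\tau$. If $\omega>0$, then \eqref{eq:forward} gives
\[
e^{-\omega t}|F(t,k)|\le|F(0,k)|+\min\Big(\|g\|_{L^1},\frac{\|g\|_{L^2}}{\sqrt{2\omega}}\Big).
\]
Both bounds are independent of $t$ and square integrable in $\tau$. Plancherel's theorem proves \eqref{eq:L2}. Using $\dot E_0=-2E_1$ on $(-\infty,x_1)$, we also get, for $t\ge1$,
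\begin{equation}\label{eq:H1}
\int_t^{t+1}\!\!\int_{-\infty}^{x_1(s)}(Z^2+Z_x^2)e^{-2\sigma x}\,dx\,ds\le Ce^{2pt}.
\end{equation}

\emph{Step 4: $q\equiv-\infty$.} Suppose that $q$ is finite. Take a compact interval in $(\rho_\infty/2,k_*)$, with center $\sigma_*$. For $K$ large, $q(\sigma)-K(\sigma-\sigma_*)^2$ reaches its maximum over this interval at an interior point $\sigma_0$. With $q_0=q(\sigma_0)$, there are then $c_0\in\R$ and $s_0\in(0,k_*-\sigma_0)$ such that
\begin{equation}\label{eq:touch}
q(\sigma_0+s)\le q_0+c_0s+Ks^2\qquad\text{for }|s|\le s_0.
\end{equation}
By \eqref{eq:qlip}, $0\le c_0\le\rho_\infty$. Set
\[
y=x+c_0t,\qquad u(t,y)=e^{-\sigma_0x-q_0t}Z(t,x).
\]
Then $\mathcal Lu=0$ with $m=2\sigma_0-c_0$ and $\nu=\sigma_0^2-q_0$. The function $u$ vanishes on $X(t)=x_1(t)+c_0t$, and $|X(t)|\le t$. Let $\beta=\sigma_0-\rho_\infty/2\in(0,1)$. We have $m\ge\beta$ and, for large $t$,
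\[
m+\dot X=2\sigma_0-\rho(t,x_1(t))\ge\beta.
\]

For large $T$, define
\[
\begin{aligned}
&Q_T=\{|t-T|\le T/2,\ |y|\le3T,\ y<X(t)\},\\
&\kappa=\frac{\kappa_0}T,\qquad\kappa_0=\min\Big(\frac{s_0}6,\frac1{6K},\frac\beta{12}\Big).
\end{aligned}
\]
By \eqref{eq:H1} and \eqref{eq:touch}, for each $|s|\le s_0$ and $\varepsilon>0$ there is $C$, independent of $T$, such that
\[
\iint_{Q_T}e^{-2sy-3Ks^2T}(u^2+u_y^2)\le Ce^{\varepsilon T}.
\]
Take $s=-2\kappa_0\vartheta$ with $\vartheta\in[-3,3]$. Since $6K\kappa_0\le1$,
\[
\begin{aligned}
-2sy-3Ks^2T&\ge4\kappa_0\vartheta y-2\kappa_0\vartheta^2T\\
&=2\kappa y^2-2\kappa_0T(y/T-\vartheta)^2.
\end{aligned}
\]
Choose finitely many $\vartheta$ so that every point of $[-3,3]$ is within $\sqrt{\varepsilon/2\kappa_0}$ of one of them. Summing over these values gives
\begin{equation}\label{eq:gauss}
\iint_{Q_T}e^{2\kappa y^2}(u^2+u_y^2)\le Ce^{2\varepsilon T}.
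\end{equation}

Let $\chi$ be a smooth cutoff supported in $\{|t-T|<T/2,\ |y|<3T\}$, with derivatives bounded uniformly in $T$. We take $\chi=1$ on the rectangle $\{|t-T|\le T/4,\ |y|\le2T\}$. Inside this rectangle, $\mathcal L(\chi u)=0$. Outside it, $|\mathcal L(\chi u)|\le C(|u|+|u_y|)$ and
\[
2\varphi\le2\kappa y^2-\delta_0T,\qquad\delta_0=\kappa_0\beta^2/64.
\]
For $t\in[T,T+1]$, the point $(t,X(t))$ is in the rectangle and $2\varphi\ge-1$ there. Apply Lemma~\ref{lem:carleman} to $f=\chi u$, and use \eqref{eq:gauss} with $\varepsilon=\delta_0/4$. We obtain
\[
\int_T^{T+1}h^2e^{-2\sigma_0x_1(t)-2q_0t}dt\le Ce^{-\delta_0T/2}.
\]
Summing over large integers $T$ yields $q(\sigma_0)\le q_0-\delta_0/4$, a contradiction.

\emph{Step 5: conclusion.} We use logarithmic convexity \cite{agmon}. Fix $\sigma\in(\rho_\infty/2,k_*)$, and $t_0>0$ such that $2\sigma+\dot x_1\ge0$ for $t\ge t_0$. Lemma~\ref{lem:energy} on $(-\infty,x_1)$ gives $\dot E_1\le-2E_2$ for $t\ge t_0$. As long as $E_0>0$,
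\[
\frac d{dt}\frac{E_1}{E_0}\le\frac{2(E_1^2-E_0E_2)}{E_0^2}\le0.
\]
So $E_0(t_0)>0$ would imply $E_0(t)\ge E_0(t_0)e^{-C(t-t_0)}$ for all $t\ge t_0$. But \eqref{eq:L2} now holds for every $p\in\R$. Hence $Z(t_0,\cdot)$ vanishes on a half-line, and by analyticity on $\R$. Thus $w(t_0,\cdot)=\tilde w(t_0,\cdot)$, and Lemma~\ref{lem:analytic} gives $\tilde\rho=\rho$.
\end{proof}

\subsection{Consequences}

The condition on $\rho_\infty$ can be checked on the initial density.

\begin{corollary}\label{cor:classes}
A state with $\rho_{\min}>0$ is observable from any two distinct PVs if $\rho_{\max}<2\rho_-$, or if $\rho_+$ exists and $\rho_+<2\rho_-$. At any density ratio, two distinct PVs distinguish it from every other state with the same initial condition near $-\infty$.
\end{corollary}

\begin{proof}
Use (i) with $\rho_\infty\le\rho_{\max}$ or with Lemma~\ref{lem:limit}. For the last claim, use (ii) with $\theta=1$.
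\end{proof}

This covers every state with $\rho_{\max}<2\rho_{\min}$, and in particular every uniformly congested road ($\rho_{\min}>1/2$). It also covers oscillations of any amplitude that stay away from zero and have the same mean in both directions.

\begin{corollary}[Ring road]\label{cor:ring}
Two states with the same spatial period that are indistinguishable by one PV are equal.
\end{corollary}

\begin{proof}
Let $R$ be the period. We may assume that $\rho^0$ is not zero. Then $w_x>0$ for $t>0$, so $\rho(1,\cdot)$ is periodic with a positive minimum. Take $t=1$ as initial time. The curves $x_1$ and $x_1+R$ are trajectories of both states, and $\rho_+=\rho_->0$. Corollary~\ref{cor:classes} and Lemma~\ref{lem:analytic} conclude.
\end{proof}

The next result shows that fitting solutions of the model to two trajectories is consistent.

\begin{corollary}\label{cor:continuity}
Let $\rho$ be observable from $x_1,x_2$. Let $\rho_n$ be states with trajectories that converge pointwise to $x_1$ and $x_2$ on an open time interval. Then $\rho_n\to\rho$ locally uniformly on $(0,\infty)\times\R$.
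\end{corollary}

\begin{proof}
Every subsequence has a further subsequence along which $\rho_n^0$ converges weakly-$*$ to some $\tilde\rho^0$ with values in $[0,1]$. With $c=1$ in \eqref{eq:CH}, $w_n^0\to\tilde w^0$ pointwise and $w_n^0\le e^{|x|}$. Hence $\rho_n\to\tilde\rho$ locally uniformly for $t>0$. Passing to the limit in the integral form of the trajectory equation shows that $\tilde\rho$ is indistinguishable from $\rho$. So $\tilde\rho=\rho$.
\end{proof}

\subsection{Role of the viscosity}

Theorem~\ref{theo:main} is false for $\gamma=0$. Take a constant density $b\in(0,1)$ in \eqref{eq:phys} and modify it behind the PVs. By comparison with the Riemann problems with left states $0$ and $1$, the modification advances at speed at most $v_f(1-b)$. It never reaches the PVs. Information on the road behind them thus arrives only by diffusion, and one should expect it to be very sensitive to noise.

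\section{Counterexamples and Discussion}

\subsection{Optimality of the factor two}

For $0<a<b<1$, let
\begin{equation}\label{eq:wave}
W(t,x)=e^{bx+b^2t}+e^{ax+a^2t},\qquad\rho=W_{xx}/W_x.
\end{equation}
This is the viscous shock, increasing from $\rho_-=a$ to $\rho_+=b$, which describes the tail of a queue. By Corollary~\ref{cor:classes}, it is observable from any two distinct PVs when $b<2a$.

\begin{theo}\label{theo:sharp}
Let $0<2a\le b<1$. For almost every $\ell>0$, there are a translate $\rho$ of \eqref{eq:wave}, two of its trajectories with $x_2(t)-x_1(t)\to\ell$, and pairwise distinct states $\rho_\varepsilon$, $|\varepsilon|\le\varepsilon_0$, for which $x_1$ and $x_2$ are trajectories for all $t\ge0$. These states have mean densities $a$ upstream and $b$ downstream, and
\begin{equation}\label{eq:close}
|\rho_\varepsilon^0(x)-\rho^0(x)|\le C|\varepsilon|\min\big(1,e^{(b/2-a)x}\big).
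\end{equation}
\end{theo}

The case $b=2a$ shows that the inequality in Theorem~\ref{theo:main}(i) must be strict. The case $b>2a$, with $\theta=b/2-a$, shows the same for (ii).

To prepare the proof, put $z=x+bt$, $\delta=a(b-a)$ and $\zeta=e^{-\delta t}$, so that $W=e^{bz}+\zeta e^{az}$. Consider the trajectories $W=1$ and $W=e^{b\ell}$. By the implicit function theorem, for large $t$ they are given by $z=\eta_1(\zeta)$ and $z=\eta_2(\zeta)$. The functions $\eta_i$ are holomorphic near $0$, with $\eta_1(0)=0$ and $\eta_2(0)=\ell$.

\begin{lemma}\label{lem:mode}
For almost every $\ell>0$, there are $t_1$ and a nonzero real caloric function $Y(t,z)$ on $[t_1,\infty)\times\R$ that vanishes for $z=\eta_1(e^{-\delta t})$ and $z=\eta_2(e^{-\delta t})$. It is bounded, together with its derivatives.
\end{lemma}

The construction involves small divisors and is given in Appendix~\ref{app:mode}.

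\emph{Proof of Theorem~\ref{theo:sharp}:} The function
\begin{equation}\label{eq:Z}
Z(t,x)=e^{bx/2+b^2t/4}\,Y(t,x+bt)
\end{equation}
is caloric and vanishes on both trajectories. Let $w=W_x$ and $w_\varepsilon=w+\varepsilon Z_x$. At $t=t_1$,
\[
|Z_x|+|Z_{xx}|\le Ce^{bx/2},\qquad w\ge C^{-1}(e^{ax}+e^{bx}).
\]
Since $a\le b/2\le b$, the first quantity is at most a constant times the second. This is the only place where $b\ge2a$ is used.

For small $\varepsilon$, the ratio $w_\varepsilon/w$ therefore lies in $[1/2,2]$ at $t=t_1$. The density $\rho_\varepsilon=\partial_xw_\varepsilon/w_\varepsilon$ then has the same means as $\rho$, and
\[
\rho_\varepsilon-\rho=\varepsilon\,(Z_{xx}-\rho Z_x)/w_\varepsilon.
\]
Taking $t_1$ as initial time, we get \eqref{eq:close} and $\rho_\varepsilon^0\in[0,1]$. The function $w_\varepsilon$ is caloric with at most exponential growth, so it is given by \eqref{eq:CH} and $\rho_\varepsilon$ is a state. Since $W+\varepsilon Z$ is constant along $x_i$, differentiation gives $\dot x_i=-\rho_\varepsilon(t,x_i)$.

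Finally, if $\rho_\varepsilon=\rho_{\varepsilon'}$, then $w_\varepsilon$ and $w_{\varepsilon'}$ are proportional. They have the same integral over $(x_1,x_2)$, so they are equal, and $\varepsilon=\varepsilon'$. \hfill$\blacksquare$

\subsection{Other sensor configurations}

One PV is not enough on the infinite road, even for uniform traffic. Let $W=e^{bx+b^2t}$ with $b\in(0,1)$. Let $Y$ be the caloric function with a nonzero, odd, smooth and compactly supported initial condition. The function \eqref{eq:Z} then vanishes on $x=-bt$. The argument above gives small compactly supported perturbations of the constant density $b$ that leave this trajectory unchanged.

Fixed density sensors can fail even if there are infinitely many. In the variables of \eqref{eq:phys}, suppose that $1-2\rho^0$ is odd and $2R$-periodic. These symmetries persist, so sensors placed at all multiples of $R$ read $1/2$ for all $t>0$. By Corollary~\ref{cor:classes}, two PVs determine any such state that is bounded away from zero.

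\section{Conclusion}

For viscous Greenshields traffic bounded away from vacuum, two noise-free trajectories determine the whole state when $\rho_\infty<2\rho_-$. Viscous shocks show that the constant $2$ cannot be improved. Theorem~\ref{theo:sharp} concerns particular states and pairs of PVs, and we do not describe all the unobservable ones. It remains open whether some fixed number of PVs suffices at every density ratio, what the modulus of continuity in Corollary~\ref{cor:continuity} is, and what happens for other fundamental diagrams.

\appendices

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

Let $c_t=-x_1(t)/t$. Consider any sequence $t\to\infty$ along which $c_t$ converges to some $c_*\in[\rho_{\min},1]$. It suffices to show that $\rho(t,x_1(t))\to\rho_+$ along it. Define
\[
\Phi_t(\eta)=\frac1t\int_0^{\eta t}\rho^0-\frac{(\eta+c_t)^2}4.
\]
By \eqref{eq:CH} with $c=1$,
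\[
w(t,x_1(t))=\sqrt{\frac t{4\pi}}\int_\R e^{t\Phi_t(\eta)}d\eta,
\]
and $\rho(t,x_1(t))$ is the mean of $(\eta+c_t)/2$ for the probability density proportional to $e^{t\Phi_t}$.

For $\eta\le0$, with $k=\rho_{\min}/2$,
\[
\Phi_t\le k\eta-\frac{(\eta+c_t)^2}4\le k^2-kc_t\le-k^2+o(1).
\]
For $\eta\ge0$, $\Phi_t$ converges locally uniformly to the strictly concave function $\Phi(\eta)=\rho_+\eta-(\eta+c_*)^2/4$. The bound $\Phi_t\le|\eta|-(\eta+c_t)^2/4$ makes large $|\eta|$ negligible.

By Lemma~\ref{lem:gap}, $w(t,x_1(t))$ stays between two positive constants. Hence $\max_{\eta\ge0}\Phi=0$. Since $\Phi(0)<0$, the maximum is reached at a unique $\eta_*>0$, where $(\eta_*+c_*)/2=\rho_+$. The probability density concentrates at $\eta_*$, which proves the lemma.

\section{Proof of Lemma~\ref{lem:carleman}}\label{app:carleman}

Let $g=e^\varphi f$ and $B=m-2\kappa y$. Then $e^\varphi\mathcal Lf=\mathcal Ag+\mathcal Sg$, where
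\[
\begin{aligned}
\mathcal Ag&=g_t-Bg_y+\kappa g,\qquad\mathcal Sg=-g_{yy}-Vg,\\
V&=\varphi_t+\kappa^2y^2-m\kappa y+\nu.
\end{aligned}
\]
Note that $V_t=-\kappa\beta^2/4$ and $V_y=-\kappa B$. On $y=X(t)$, we have $g=0$ and $g_t=-\dot Xg_y$. Below, double integrals are over $y<X(t)$ and single integrals are along $y=X(t)$. Integration by parts gives
\[
\begin{aligned}
-2\iint g_tg_{yy}&=\int\dot Xg_y^2\,dt,\\
2\iint(Bg_y-\kappa g)g_{yy}&=\int Bg_y^2\,dt+4\kappa\iint g_y^2,\\
-2\iint Vg\,\mathcal Ag&=\kappa\iint\Big(B^2-\frac{\beta^2}4\Big)g^2.
\end{aligned}
\]
The left-hand sides add up to $2\iint\mathcal Ag\,\mathcal Sg$, which is at most $\iint e^{2\varphi}(\mathcal Lf)^2$. On the support of $f$, we have $B\ge\beta/2$ and $B+\dot X\ge\beta/2$. Since $g_y=e^\varphi f_y$ on the boundary, the lemma follows.

\section{Proof of Lemma~\ref{lem:mode}}\label{app:mode}

Let $r=\delta\ell^2$. By the Borel--Cantelli lemma, for almost every $\ell$ there is $c_1>0$ such that
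\begin{equation}\label{eq:dioph}
\operatorname{dist}(nr/\pi^2,\mathbb Z)\ge c_1n^{-2}\qquad\forall n\ge1.
\end{equation}
We fix such an $\ell$.

$\bullet$ \emph{Reduction to a fixed interval.} Let $d=\eta_2-\eta_1$ and $\xi=(z-\eta_1)/d$. Introduce a new time $s$ by $\dot s=d^{-2}$. Integrating the power series of $d^{-2}$, we may take $s=t/\ell^2+S(\zeta)$, with $S$ holomorphic and $S(0)=0$. Then $\omega=e^{-rs}=\zeta e^{-rS(\zeta)}$ is a holomorphic coordinate near $\zeta=0$. Set
\[
Y=e^{-\Gamma}u(s,\xi),\qquad\Gamma=\tfrac12d\,\dot\eta_1\,\xi+\tfrac14d\,\dot d\,\xi^2.
\]
The equation $Y_t=Y_{zz}$ and the two vanishing conditions become
\[
u_s=u_{\xi\xi}+Pu,\qquad u(s,0)=u(s,1)=0,
\]
with $P=\Gamma_s-\Gamma_\xi^2-\Gamma_{\xi\xi}$. Time derivatives act as $-\delta\zeta\partial_\zeta$, so $\Gamma$ and $P$ vanish at $\zeta=0$. Thus $P=\sum_{j\ge1}P_j(\xi)\omega^j$, where the $P_j$ are polynomials of degree at most two. For some $A$, we have $|P_j|\le A^j$ on the complex disc $|\xi|\le2$.

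$\bullet$ \emph{Series solution.} We look for $u=e^{-\pi^2s}\sum_{n\ge0}u_n(\xi)\omega^n$ with $u_0=\sin\pi\xi$. With $\tau_n=\sqrt{\pi^2+nr}$, the equations for $n\ge1$ are
\[
u_n''+\tau_n^2u_n=-f_n,\qquad f_n=\sum_{j=1}^nP_ju_{n-j},
\]
with $u_n(0)=u_n(1)=0$. By \eqref{eq:dioph}, $\sin\tau_n\ne0$, and the solution is the entire function
\[
\begin{aligned}
u_n(\xi)&=J_n(1)\frac{\sin\tau_n\xi}{\sin\tau_n}-J_n(\xi),\\
J_n(\xi)&=\int_0^\xi\frac{\sin\tau_n(\xi-\xi')}{\tau_n}f_n(\xi')\,d\xi'.
\end{aligned}
\]
Let $M_n=\sup_{|\xi|\le2}e^{-\tau_n|\im\xi|}|u_n(\xi)|$, so that $M_0\le1$. Integrating along the segment $[0,\xi]$ and using $|\sin\xi|\le e^{|\im\xi|}$, we get
\[
M_n\le\Lambda_n\sum_{j=1}^nA^jM_{n-j},\quad\Lambda_n=\max\Big(1,\frac4{\tau_n|\sin\tau_n|}\Big).
\]
By induction, $M_n\le(2A)^n\Lambda_1\cdots\Lambda_n$.

$\bullet$ \emph{Small divisors.} Let $j\ge1$ be the integer nearest to $\tau_n/\pi$. Then $|\sin\tau_n|\ge\frac2\pi|\tau_n-j\pi|$ and $\tau_n+j\pi\le\frac52\tau_n$, so
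\[
\tau_n|\sin\tau_n|\ge\tfrac14\big|nr-\pi^2(j^2-1)\big|.
\]
Hence $\Lambda_n\le Cn^2$ by \eqref{eq:dioph}. Moreover, $\Lambda_n>1$ requires $|nr-\pi^2(j^2-1)|<16$. For each $j$, this holds for at most $1+32/r$ values of $n$. So only $O(\sqrt n)$ of the numbers $\Lambda_1,\dots,\Lambda_n$ exceed $1$, and their product is $e^{O(\sqrt n\log n)}$. It follows that $|u_n|\le M_ne^{2\tau_n}\le C^{n+1}$ on $|\xi|\le2$. The series therefore converges for small $|\omega|$.

$\bullet$ \emph{Extension to the whole line.} In the original variables, $Y=e^{-\pi^2t/\ell^2}\Psi(\zeta,z)$. For some $\zeta_0>0$, the function $\Psi$ is holomorphic near $\{|\zeta|\le\zeta_0,\ |z|\le3\ell/2\}$. It is real for real arguments, and $\Psi(0,z)=\sin(\pi z/\ell)$.

Expand $\Psi=\sum_{n\ge0}\Psi_n(z)\zeta^n$. The heat equation gives $\Psi_n''=-(\tau_n/\ell)^2\Psi_n$, and Cauchy's estimates give $|\Psi_n(0)|+|\Psi_n'(0)|\le C\zeta_0^{-n}$. So $\Psi_n$ is a sinusoid of frequency $\tau_n/\ell$ and amplitude at most $C\zeta_0^{-n}$. Choose $t_1$ such that, for $t\ge t_1$, we have $e^{-\delta t}\le\zeta_0/2$ and both curves lie in $|z|\le3\ell/2$. The series
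\[
Y(t,z)=\sum_{n\ge0}\Psi_n(z)e^{-\tau_n^2t/\ell^2}
\]
converges uniformly on $[t_1,\infty)\times\R$, with all its derivatives. It is the required function.

\end{document}
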